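\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{eg}[theorem]{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hq}{\hat{q}}
\newcommand{\hg}{\hat{g}}

\numberwithin{equation}{section}

\begin{document}

\title[A Short Convergence Proof for GSIP Relaxations]
{A Short Convergence Proof for Polynomial Relaxations of
Generalized Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper concerns the hierarchy of relaxations that Hu and Nie proposed
for polynomial generalized semi-infinite programs (GSIPs).
We give a simpler proof of its asymptotic convergence, with the same
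assumptions and the same conclusion. Following a classical idea from
cutting plane methods, we compare two iterates with each other.
Feasibility of an accumulation point then follows by taking one limit
in one inequality. The same inequality bounds the number of loops needed
for a given accuracy. Examples show that none of the three conditions
used in taking the limit can be omitted.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A generalized semi-infinite program (GSIP) is a problem of the form
\begin{equation} \label{GSIP}
\left\{
\begin{array}{cl}
\min & f(x) \\
\st  & g(x,u) \ge 0 \quad \forall\, u \in U(x), \\
     & x \in X,
\end{array}
\right.
\end{equation}
where $f$ and the entries of $g = (g_1, \ldots, g_s)$ are polynomials.
The sets $X \subseteq \re^n$ and $U(x) \subseteq \re^p$ are described by
finitely many polynomial equations and weak inequalities, in $x$ and in
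$(x,u)$ respectively. They need not be bounded, and $U(x)$ may be empty.
We write $\mc{F}$ for the set of feasible points of \eqref{GSIP}.
When $U(x)$ does not vary with $x$, one gets a semi-infinite program (SIP).

A standard way to solve SIPs is to impose finitely many of the constraints,
compute a minimizer, and add the constraint that it violates most.
This is the method of Blankenship and Falk \cite{BF76}, a descendant of the
cutting plane method of Cheney and Goldstein \cite{CG59} and Kelley
\cite{Kel60}. General convergence theories for cutting plane methods are
given in \cite{EZ71,Top70}. We refer to \cite{HK93} for a survey on SIPs
and to \cite{WG14} for the polynomial case.

For GSIPs, a constraint $g(x,\hu) \ge 0$ with $\hu \in U(\hx)$ may cut off
feasible points, because $\hu$ need not belong to $U(x)$ when $x \ne \hx$.
Hu and Nie \cite{HN23} add the constraint $g(x,q(x)) \ge 0$ instead, where
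$q$ is a polynomial map with $q(\hx) = \hu$ and $q(x) \in U(x)$ on $X$.
Such polynomial extensions were used earlier for bilevel optimization
\cite{NWYZ21}. As Hu and Nie point out, their algorithm is an instance of
Still's conceptual exchange method \cite[Algorithm~2]{Sti01}.
Their main result \cite[Theorem~3.5]{HN23} gives conditions under which an
accumulation point $x^*$ of the iterates solves \eqref{GSIP}.
Its proof takes two successive limits. The first shows that $x^*$ satisfies
every added constraint. The second is taken in an estimate that compares
these constraints at $x^*$ and at the iterates.

\bigskip \noindent
{\bf Contributions} \,
We prove the theorem of Hu and Nie, in full, without the first limit and
without the estimate. Let $\hx_k, \hx_m$ be consecutive terms of a
convergent subsequence, and let $\hq_k$ be the extension built at $\hx_k$.
The inequality $g \ge 0$ fails at the first of the two points
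\[
\big(\hx_k, \hq_k(\hx_k)\big), \qquad \big(\hx_m, \hq_k(\hx_m)\big)
\]
and holds at the second. By equicontinuity, the two points have the same
limit. So the violation at $\hx_k$ tends to zero, and the theorem follows.

The idea of testing a later iterate against an earlier constraint is not
new. It goes back at least to Kelley \cite{Kel60}. The closest arguments
that we know are those of Mitsos \cite[Lemma~2.2]{Mit11}, as corrected by
Harwood, Papageorgiou and Trespalacios \cite[Section~3.2]{HPT19}, and of
Mutapcic and Boyd \cite[Section~5.2]{MB09}. They treat a fixed set $U$ and
rely on uniform continuity or on Lipschitz bounds. What we add is the
observation that the idea also works for extensions that vary with $x$,
and that only continuity of $g$ at the common limit is needed.

The rest of the paper has four sections.
Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:relax} states the algorithm and proves its convergence.
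Section~\ref{sec:ex} tests the assumptions on examples,
and Section~\ref{sec:con} concludes.
No proof below depends on a cited result.

\section{Preliminaries}
\label{sec:pre}

\noindent
{\bf Notation} \,
We write $[s] \coloneqq \{1, \ldots, s\}$ and use $\|\cdot\|$ for the
Euclidean norm. A family of maps $q : \re^n \to \re^p$ is
\emph{equicontinuous at} $x^*$ if
\[
\sup_q \| q(x) - q(x^*) \| \to 0 \quad \text{as} \quad x \to x^*,
\]
where the supremum is over the family. For the GSIP \eqref{GSIP}, put
\begin{equation} \label{def:v}
G(x,u) \coloneqq \min_{j \in [s]} g_j(x,u), \qquad
v(x) \coloneqq \inf_{u \in U(x)} G(x,u),
\end{equation}
with $\inf \emptyset = +\infty$. We call $v$ the value function.
Note that $G$ is continuous, $X$ is closed, and
$\mc{F} = \{ x \in X : v(x) \ge 0 \}$.

\section{Polynomial optimization relaxations}
\label{sec:relax}

In this section, we recall the hierarchy from \cite{HN23}
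and then prove that it converges.

\subsection{Polynomial extensions and the algorithm}

\begin{defi}[\cite{HN23,NWYZ21}] \label{def:ext}
Let $\hx \in X$ and $\hu \in U(\hx)$. A polynomial extension at $(\hx,\hu)$
is a polynomial map $q : \re^n \to \re^p$ such that $q(\hx) = \hu$ and
$q(x) \in U(x)$ for all $x \in X$.
\end{defi}

\begin{alg}[{\cite[Algorithm~3.3]{HN23}}] \label{alg}
The input is the GSIP \eqref{GSIP}.
\begin{description}

\item[Step~0]
Choose a set $\mc{F}_0 \supseteq \mc{F}$, for instance $\mc{F}_0 = X$.
Put $k \coloneqq 0$.

\item[Step~1]
If $\mc{F}_k = \emptyset$, report infeasibility and stop.
Otherwise, find a minimizer $\hx_k$ of
\[
(P_k): \qquad \min \ f(x) \quad \st \quad x \in \mc{F}_k .
\]

\item[Step~2]
If $U(\hx_k) = \emptyset$, put $\hg_k \coloneqq +\infty$.
Otherwise, for each $j \in [s]$, find the minimum value $\hg_{k,j}$
and a minimizer $\hu_{k,j}$ of
\[
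(Q_{k,j}): \qquad \min \ g_j(\hx_k,u) \quad \st \quad u \in U(\hx_k),
\]
and put $\hg_k \coloneqq \min_{j \in [s]} \hg_{k,j}$.

\item[Step~3]
If $\hg_k \ge 0$, return $\hx_k$ and stop. Otherwise, choose a polynomial
extension $q_{k,j}$ at $(\hx_k, \hu_{k,j})$ for each $j$ in
$\mc{N}_k \coloneqq \{ j \in [s] : \hg_{k,j} < 0 \}$.

\item[Step~4]
Put
\[
\mc{F}_{k+1} \coloneqq \{ x \in \mc{F}_k :
g(x, q_{k,j}(x)) \ge 0 \ \ \forall\, j \in \mc{N}_k \}.
\]
Increase $k$ by one and return to Step~1.

\end{description}
\end{alg}

Extensions are defined only at points of $X$ (here as in
\cite[Definition~3.2]{HN23}), so the algorithm presupposes that
$\hx_k \in X$. This is automatic if $\mc{F}_0 \subseteq X$.

Two facts can be read off from the steps. First,
\begin{equation} \label{nest}
\mc{F}_0 \supseteq \mc{F}_1 \supseteq \cdots \supseteq \mc{F},
\end{equation}
because $x \in \mc{F}$ gives $q_{k,j}(x) \in U(x)$ and hence
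$g(x,q_{k,j}(x)) \ge 0$. Second, $\hg_k = v(\hx_k)$.
When $\hg_k < 0$, pick a label $j \in \mc{N}_k$ with $\hg_{k,j} = \hg_k$,
and write $\hu_k \coloneqq \hu_{k,j}$ and $\hq_k \coloneqq q_{k,j}$.
This point attains the infimum in \eqref{def:v}, since
\begin{equation} \label{attain}
v(\hx_k) \le G(\hx_k,\hu_k) \le g_j(\hx_k,\hu_k) = v(\hx_k).
\end{equation}

\subsection{Convergence properties}

If Algorithm~\ref{alg} stops in Step~3, then $v(\hx_k) \ge 0$.
So $\hx_k$ lies in $\mc{F}$, and it solves \eqref{GSIP} by \eqref{nest}.
The main theorem treats the case that the algorithm never stops.

\begin{theorem}[Asymptotic convergence, {\cite[Theorem~3.5]{HN23}}]
\label{thm:main}
Suppose Algorithm~\ref{alg} generates an infinite sequence
$\{\hx_k\}_{k=0}^\infty$, and that
\begin{itemize}

\item[(i)] the minimizers $\hx_k$ and $\hu_{k,j}$ exist in every loop;

\item[(ii)] the pairs $(\hx_k,\hu_k)$ accumulate at a point $(x^*,u^*)$,
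and $v$ is continuous at $x^*$;

\item[(iii)] the family $\{q_{k,j}\}$ is equicontinuous at $x^*$.

\end{itemize}
Then $v(x^*) = 0$, and $x^*$ is a global minimizer of \eqref{GSIP}.
\end{theorem}

\begin{proof}
For $k < m$, the point $\hx_m$ satisfies the constraints added in the
$k$th loop. With \eqref{attain}, this gives
\begin{equation} \label{key}
v(\hx_k) \, = \, G(\hx_k, \hu_k) \, < \, 0 \, \le \,
G\big(\hx_m, \hq_k(\hx_m)\big).
\end{equation}
Let $k < m$ run through the consecutive labels of a subsequence along which
$(\hx_k,\hu_k) \to (x^*,u^*)$. Then $\hq_k(\hx_m) \to u^*$, because
$\hu_k = \hq_k(\hx_k)$ and, by (iii),
\[
\| \hq_k(\hx_m) - \hu_k \| \le
\| \hq_k(\hx_m) - \hq_k(x^*) \| + \| \hq_k(x^*) - \hq_k(\hx_k) \| \to 0 .
\]
So the limit of \eqref{key} reads
\[
v(x^*) \, = \, G(x^*,u^*) \, \le \, 0 \, \le \, G(x^*,u^*).
\]
Thus $v(x^*) = 0$, and $x^* \in \mc{F}$ since $X$ is closed.
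For every $x \in \mc{F}$, \eqref{nest} gives $f(\hx_k) \le f(x)$,
hence $f(x^*) \le f(x)$.
\end{proof}

For comparison, the proof in \cite{HN23} starts from the same facts
\eqref{nest} and \eqref{attain}, and reaches $v(x^*) = 0$ in four steps:
\begin{itemize}

\item[(a)] a limit in $v(\hx_k) < 0$ gives $v(x^*) \le 0$;

\item[(b)] for each fixed $k$, a limit over the later iterates gives
$g(x^*,\hq_k(x^*)) \ge 0$;

\item[(c)] adding and subtracting $v(\hx_k)$, and inserting (b), gives
\[
v(x^*) \ge \big( G(\hx_k,\hu_k) - G(x^*,\hq_k(x^*)) \big)
+ \big( v(x^*) - v(\hx_k) \big);
\]

\item[(d)] a further limit in $k$, using equicontinuity, gives
$v(x^*) \ge 0$.

\end{itemize}
Moving $k$ and $m$ together makes (b) and (c) unnecessary, and a single
limit yields both (a) and (d). The SIP proof in \cite[Section~3.2]{HPT19}
also works with two iterates. It transfers the constraint from one to the
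other by uniform continuity of $g$ on the compact set $X \times U$ and the
Cauchy property of the subsequence. No such transfer is made above.

We remark that the continuity of $v$ is used only for the leftmost term of
\eqref{key}. Without it, the proof still gives
$v(\hx_k) \to G(x^*,u^*) = 0$ along the subsequence.
Also $u^* \in U(x^*)$, since the graph of $U$ is closed, so $v(x^*) \le 0$.
Therefore $x^*$ is a minimizer if and only if $v(\hx_k) \to v(x^*)$ along
the subsequence. In particular, it suffices that the restriction of $v$ to
$X$ is upper semicontinuous at $x^*$.

Unlike the estimate in (c), the inequality \eqref{key} involves no
accumulation point, so it also applies to finitely many loops.
Combined with the volume argument of \cite[Section~5.2]{MB09},
it gives the following bound.

\begin{theorem}[Number of loops] \label{thm:loops}
Assume that the minimizers in Algorithm~\ref{alg} exist and that $X$ lies
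in a ball of radius $R$. Suppose the functions $x \mapsto G(x,\hq_k(x))$
have a common Lipschitz constant $L > 0$ on $X$. Then, for each $\eps > 0$,
at most $(1 + 2RL/\eps)^n$ loops have $\hg_k < -\eps$.
\end{theorem}

\begin{proof}
If $k < m$ are two such loops, then \eqref{key} gives
\[
\eps < G\big(\hx_m,\hq_k(\hx_m)\big) - G\big(\hx_k,\hq_k(\hx_k)\big)
\le L \| \hx_m - \hx_k \|.
\]
So the balls of radius $r = \eps/(2L)$ around these iterates are disjoint.
They lie in a ball of radius $R + r$. Comparing volumes, there are at most
$(1 + R/r)^n$ of them.
\end{proof}

Such an $L$ exists if the degrees and the coefficients of the extensions
are bounded, for then the gradients of the polynomials $g_j(x,\hq_k(x))$
are uniformly bounded on the ball. No continuity of $v$ is needed here.

\section{Examples}
\label{sec:ex}

The limit in \eqref{key} uses three conditions: equicontinuity of the
extensions, existence of $u^*$, and continuity of $v$. In each example
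below, exactly one of them fails, and the iterates converge to an
infeasible point. We take $n = s = 1$ and $\mc{F}_0 = X$.

\begin{eg}[Equicontinuity] \label{eg:equi}
Let
\[
f = x, \quad X = [0,1], \quad U(x) = \re, \quad g = u^2 + x - 1 .
\]
Then $v(x) = x - 1$, $\mc{F} = \{1\}$, and $\hu_k = 0$ in every loop. Put
\[
a_k \coloneqq \frac{1 - 2^{-k}}{2}, \qquad
b_k \coloneqq \frac{\sqrt{1 - a_{k+1}}}{a_{k+1} - a_k}.
\]
Suppose $\mc{F}_k = [a_k,1]$, as is the case for $k = 0$.
Then $\hx_k = a_k$, and we may choose $\hq_k(x) = b_k(x - a_k)$.
The added constraint is
\begin{equation} \label{cut}
b_k^2 (x - a_k)^2 + x - 1 \ge 0 .
\end{equation}
Its left side is strictly increasing on $[a_k,1]$ and vanishes at
$a_{k+1}$, so $\mc{F}_{k+1} = [a_{k+1},1]$.
By induction, $\hx_k = a_k \to 1/2 \notin \mc{F}$.
\end{eg}

\begin{eg}[Existence of $u^*$]
Keep $f, X, a_k, b_k$ from Example~\ref{eg:equi}, and let
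\[
U(x) = \re^2, \quad g = (u_1 x - u_2)^2 + x - 1 .
\]
Again $v(x) = x - 1$. At $\hx_k = a_k$, choose the minimizer
$\hu_k = (b_k, a_k b_k)$ and the constant extension $\hq_k \equiv \hu_k$.
The added constraint is \eqref{cut}, so $\hx_k \to 1/2 \notin \mc{F}$ as
before. The extensions are equicontinuous, but $\|\hu_k\| \to \infty$.
\end{eg}

\begin{eg}[Continuity of $v$] \label{eg:cont}
Let $f = -x$, $X = [-1,1]$, and
\[
U(x) = \{ u \in [0,1]^2 : x u_2 = 0 \}, \quad
g = u_1^2 - 2 x u_1 - u_2 .
\]
If $0 < \hx_k \le 1$, then $\hu_k = (\hx_k,0)$ and $v(\hx_k) = -\hx_k^2$.
The constant map $\hq_k \equiv \hu_k$ is an extension, and it adds the
constraint $x \le \hx_k/2$. Hence $\hx_k = 2^{-k}$ and
$(\hx_k,\hu_k) \to 0$. But $v(0) = -1$, so $0 \notin \mc{F}$.
\end{eg}

The last example also explains why the iterates are understood to lie in
$X$. Replace $U(x)$ by $[0,1] \times \{0\}$ and $X$ by $\{-1\}$, but keep
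$\mc{F}_0 = [-1,1]$. If Definition~\ref{def:ext} allowed $\hx \notin X$,
the same iterates would satisfy (i)--(iii) and converge to $0 \notin X$.

\section{Conclusions and Discussions}
\label{sec:con}

We have derived the convergence theorem of Hu and Nie from one limit in the
inequality \eqref{key}. Their proof is already elementary. The
simplification lies in removing its intermediate claim about $x^*$, the
estimate built on that claim, and the iterated limit. The proof of
Theorem~\ref{thm:main} uses the polynomial data only through the continuity
of $f$ and $g$ and the closedness of $X$, so it holds in that generality.

Hu and Nie observed termination after finitely many loops in their
experiments, and they asked for checkable conditions that guarantee it.
Theorem~\ref{thm:loops} gives such conditions for the stopping test
$\hg_k \ge -\eps$ with $\eps > 0$. It does not answer their question for
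the exact test $\hg_k \ge 0$.

\end{document}
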